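# Exact Error Exponents for Adaptive Discrimination of Quantum Channels with Disjoint Outputs or a Head Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error exponents for adaptive discrimination of two finite-dimensional quantum channels in two settings. In the first, the channels are arbitrary and the experimenter has a *head start*: one qubit whose pure state depends on the hypothesis. The head start needed to attain a given pair of error exponents is given by the solution of a planar Hamilton–Jacobi obstacle problem. Its Hamiltonian is a convex optimization over analytic functions that involves only one use of each channel. In the second setting there is no head start, but the channels are *disjoint*, meaning that some input produces outputs whose supports intersect trivially. The zero set of the same solution is then the exact region of achievable exponents, which gives the adaptive Chernoff and Hoeffding bounds. The Chernoff formula also holds for disjoint channels followed by erasure, and we evaluate it for two unitaries with loss. For general pairs without a head start, including those with full-rank Choi matrices, we obtain only an upper bound. It is strict for some pairs, and it equals the limit of the exact Chernoff exponent under a vanishing support-extending perturbation.

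## I. Introduction

### A. Motivation

An experiment that must decide between two physical processes, such as two values of an optical phase, is a test between two quantum channels. Once a probe is fixed, it becomes a test between two states, and the error probability decays at the rate given by the quantum Chernoff bound [1, 2]:

$$\xi(\rho_0,\rho_1)=\max_{0\le s\le1}\big(-\log\operatorname{Tr}[\rho_0^{1-s}\rho_1^{s}]\big).\tag{1}$$

Grace and Guha [3] expanded Eq. (1) for nearby states. They found that the expansion takes different forms for support-preserving and support-extending perturbations, and they suggested carrying the theory over to channels through Choi matrices.

The obstacle is that no general channel version of Eq. (1) is available to expand. The probes can be entangled, and each output can be processed coherently into the next input. In this paper we derive the missing formula for a large class of channels, and we find that supports again play the deciding role.

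### B. Error exponents for quantum channels

Let $\alpha_n$ and $\beta_n$ be the error probabilities of an adaptive strategy with $n$ uses when the true channel is $\mathcal N_0$ and $\mathcal N_1$, respectively. A pair $(a,b)\in[0,\infty)^2$ is *achievable* if some sequence of strategies has

$$\alpha_n\le e^{-na+o(n)},\qquad \beta_n\le e^{-nb+o(n)}.$$

The boundary of the achievable region is the Hoeffding trade-off. The Chernoff exponent is

$$\xi=\lim_{n\to\infty}-\frac1n\log\,\inf\frac{\alpha_n+\beta_n}{2},\tag{2}$$

provided that the limit exists.

The endpoint of the trade-off, the Stein exponent, is the regularized channel relative entropy [4]. Its Rényi continuity and its computation were treated recently [5, 6].

Much less is known when both errors decay exponentially. The exponents are known for classical channels [7], classical-quantum channels [8], environment-seizable channels [9] and certain idempotent channels [10]. In these cases the problem reduces to state discrimination. In general, however, adaptivity does improve the Chernoff exponent [8, 11]. Duan, Feng and Ying [12] characterized the pairs that can be distinguished perfectly, and the exponent is finite for all other pairs [13]. For such pairs the general results that we know of are upper and lower bounds that need not coincide [9, 14].

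Following Ref. [12], we call two channels *disjoint* if some pure input, possibly entangled with a reference, produces two outputs whose supports intersect only in zero. This holds in particular when the supports of the two Choi matrices intersect trivially.

### C. Summary of main results

From the Stinespring isometries of the two channels we construct a function $v$ on a triangle [Eq. (7)]. We then consider the solution $f(t,a,b)$ of

$$\min\{\partial_tf+v(\partial_af,\partial_bf),\;f\}=0,\qquad f(0,a,b)=\max\{0,\min(a,b)\},\tag{3}$$

and set

$$\mathcal R^+=\{(a,b)\in[0,\infty)^2:f(1,a,b)=0\},\qquad \xi^+=\sup\{r:(r,r)\in\mathcal R^+\}.\tag{4}$$

Table I lists the results.

| Channels | Result | Theorem |
|---|---|---|
| Any pair, with a head start | The least head-start rate for exponents $(a,b)$ is $f(1,a,b)$ | 1 |
| Any pair | Every achievable pair lies in $\mathcal R^+$ | 3 |
| Disjoint pair | The achievable region is $\mathcal R^+$, and $\xi=\xi^+$ | 3 |
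| Disjoint pair followed by erasure | $\xi=\xi^+$ | 3 |
| Any pair, with a pure-state leak of strength $\epsilon$ | $\xi\to\xi^+$ as $\epsilon\downarrow0$ | 4 |
| Two unitaries with loss (relative phases within an arc shorter than $\pi$) | Explicit formula for $\xi$ | 5 |

*Table I. Results for finite-dimensional channels and unrestricted adaptive strategies. Only the first row assumes a head start.*

Three features of these results stand out:

- No regularization appears. The optimization over adaptive strategies is replaced by one first-order equation in the plane.
- Chernoff's parameter $s$ is joined by a second parameter $z\ge1$. The exponent $\xi^+$ lies between a max-min and a min-max over $(s,z)$ (Theorem 2). For states $z=1$ suffices, but for lossy unitaries it does not (Theorem 5).
- An arbitrarily small support-extending perturbation can make the channel Chernoff exponent jump (Theorem 4 and the example after it). The expansions of Ref. [3] therefore do not carry over to channels in general, even at zeroth order.

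Section II defines the model and the functions $v$ and $f$. Section III solves the problem with a head start. Section IV removes the head start under the conditions in Table I and treats perturbations and loss. Section V discusses what remains open.

## II. Model for Channel Discrimination

All spaces are finite-dimensional, logarithms are natural, and identity tensor factors are suppressed. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms.

Let $\mathcal N_0,\mathcal N_1$ be channels from $A$ to $B$, with $d=\dim A$. Let $V_i:A\to B\otimes E_i$ be minimal Stinespring isometries, and let $\mathcal N_i^c(\rho)=\operatorname{Tr}_B[V_i\rho V_i^\dagger]$. Minimality means that $\mathcal N_i^c(\mathbb 1)$ is invertible.

A strategy alternates operations on a quantum memory with uses of the unknown channel, and ends with a binary measurement. The operations may be taken to be isometries.

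A *head start of rate* $\delta\ge0$ means that under hypothesis $i$ the initial memory is a qubit in a known pure state $\chi_i$, where $\langle\chi_1|\chi_0\rangle=e^{-n\delta/2}$. The ordinary problem has $\delta=0$. A larger $\delta$ is never worse, because a pair of pure states can be converted into any pair with larger overlap. Let $\delta_n(a,b)$ be the infimum of the rates for which some $n$-use strategy has $\alpha_n\le e^{-na}$ and $\beta_n\le e^{-nb}$.

We call $(\omega_0,Y,\omega_1)$ a *positive triple* if $\begin{pmatrix}\omega_0&Y\\Y^\dagger&\omega_1\end{pmatrix}\ge0$. Equivalently, $\omega_0,\omega_1\ge0$ and $Y=\omega_0^{1/2}G\omega_1^{1/2}$ with $\|G\|\le1$.

### A. Three norms and their interpolation

For $w:E_0\to E_1$ define

$$\begin{aligned}\|w\|_{(0)}&=\max_\sigma\|\mathcal N_1^c(\sigma)^{1/2}w\|_2=\|V_1^\dagger w\|,\\ \|w\|_{(1)}&=\max_\rho\|w\,\mathcal N_0^c(\rho)^{1/2}\|_2=\|wV_0\|,\\ \|w\|_{(2)}&=\max_{\rho,\sigma}\|\mathcal N_1^c(\sigma)^{1/2}w\,\mathcal N_0^c(\rho)^{1/2}\|_1,\end{aligned}\tag{5}$$

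where $\rho,\sigma$ range over states on $A$. These are norms, by minimality. Optimizing over operators between environments is a familiar device in channel estimation [15, 16].

For an operator $x$ on $R\otimes B$, put $T_w(x)=V_1^\dagger(x\otimes w)V_0$. For any $\rho_0,\rho_1\ge0$ on $R\otimes A$,

$$\begin{aligned}\|T_w(x)\rho_0^{1/2}\|_2&\le\|w\|_{(0)}\,\|x\,\mathcal N_0(\rho_0)^{1/2}\|_2,\\ \|\rho_1^{1/2}T_w(x)\|_2&\le\|w\|_{(1)}\,\|\mathcal N_1(\rho_1)^{1/2}x\|_2,\\ \|T_w(x)\|&\le\|w\|_{(2)}\,\|x\|.\end{aligned}\tag{6}$$

The first two inequalities follow by factoring out $V_1^\dagger w$ or $wV_0$. For the third, let $\|x\|\le1$ and let $\psi,\phi$ be unit vectors. Then $\langle\phi|T_w(x)|\psi\rangle=\operatorname{Tr}[wZ]$ with $Z=\operatorname{Tr}_{RB}[xV_0|\psi\rangle\langle\phi|V_1^\dagger]$. The triple $(\mathcal N_0^c(\psi_A),Z,\mathcal N_1^c(\phi_A))$ is positive, which gives the bound.

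The dual norms $\|\cdot\|^*_{(i)}$, for the pairing $\operatorname{Tr}[wY]$, have the respective unit balls

$$\{G\,\mathcal N_1^c(\sigma)^{1/2}:\|G\|_2\le1\},\quad\{\mathcal N_0^c(\rho)^{1/2}G:\|G\|_2\le1\},\quad\{\mathcal N_0^c(\rho)^{1/2}G\,\mathcal N_1^c(\sigma)^{1/2}:\|G\|\le1\},$$

with $\rho,\sigma$ again ranging over states. Indeed, these sets have the support functions in Eq. (5). They are compact and convex, because each is the set of middle entries of a compact convex set of positive triples. For the first, the triples are $(\omega,Y,\mathcal N_1^c(\sigma))$ with $\operatorname{Tr}\omega\le1$.

Let $\mathcal P$ be the triangle of probability vectors $\theta=(\theta_0,\theta_1,\theta_2)$. Divide the unit circle into consecutive arcs $I_0,I_1,I_2$ of normalized lengths $\theta_0,\theta_1,\theta_2$. We define

$$v(\theta)=2\log\,\inf\Big\{\max_i\operatorname*{ess\,sup}_{\zeta\in I_i}\|w(\zeta)\|_{(i)}:\ V_1^\dagger w(0)V_0=\mathbb 1_A\Big\},\tag{7}$$

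where $w$ ranges over bounded analytic functions on the unit disc. We also write $v(\theta_0,\theta_1)$. The infimum is an infinite-dimensional convex program involving one use of each channel. It is a quotient norm for the interpolation method of Ref. [17].

The function $v$ is finite if some $w$ satisfies $V_1^\dagger wV_0=\mathbb 1$. Otherwise it is identically $+\infty$.

Analyticity enters through subharmonicity. If $g$ is a bounded analytic scalar function with $|g|\le B_i$ almost everywhere on $I_i$, then

$$|g(0)|\le B_0^{\theta_0}B_1^{\theta_1}B_2^{\theta_2}.\tag{8}$$

Finally, let $\mathcal Y(X)=\operatorname{Tr}_B[V_0XV_1^\dagger]$, so that $\operatorname{Tr}[w\,\mathcal Y(X)]=\operatorname{Tr}[V_1^\dagger wV_0X]$.

**Lemma 1.** *Suppose that $v$ is finite. Then $v$ is nonnegative and Lipschitz on $\mathcal P$. For every $\theta\in\mathcal P$ and $\eta\in(0,1)$ there are bounded analytic functions $w,Y$ and an operator $X$ on $A$ such that*

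$$V_1^\dagger w(0)V_0=\mathbb 1,\qquad Y(0)=\mathcal Y(X),\qquad\operatorname{Tr}X=1,$$

*and, almost everywhere on $I_i$,*

$$\|w\|_{(i)}\le e^{(v(\theta)+\eta)/2},\qquad\|Y\|^*_{(i)}\le e^{-(v(\theta)-\eta)/2}.$$

*All three norms of $w(0)$ and all three dual norms of $Y(0)$ are at most a constant $M\ge1$ that depends only on the channels.*

*Proof.* Each norm in Eq. (5) dominates $\|V_1^\dagger wV_0\|$, so $v\ge0$ by the maximum principle.

Let $K$ bound the ratio of any two of the norms. The arcs for $\theta$ and $\theta'$ differ on a set of measure $\mu=O(|\theta-\theta'|)$. Multiply $w$ by the outer function with modulus $K^{\mu-1}$ on this set and $K^\mu$ elsewhere, which equals 1 at the origin. This shows that $|v(\theta)-v(\theta')|\le2\mu\log K$.

The function $w$ exists by definition. To find $Y$, regard $L^\infty$, with the norm in Eq. (7), as the dual of $L^1$ with the norm $\int\|Y\|^*$. Here $\|\cdot\|^*$ means $\|\cdot\|^*_{(i)}$ on $I_i$.

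The analytic functions with $V_1^\dagger w(0)V_0=c(w)\mathbb 1$ for some scalar $c(w)$ form a weak-* closed subspace. On it, $c$ is weak-* continuous and has norm $e^{-v(\theta)/2}$. Hence $c(w)=\int\operatorname{Tr}[w\tilde Y]$ for some $\tilde Y\in L^1$ whose norm is arbitrarily close to $e^{-v(\theta)/2}$.

Testing with functions that vanish at the origin shows that $\tilde Y\in H^1$. Testing with constants satisfying $V_1^\dagger wV_0=0$ shows that $\tilde Y(0)=\mathcal Y(X)$ for some $X$. Testing with a constant satisfying $V_1^\dagger wV_0=\mathbb 1$ gives $\operatorname{Tr}X=1$.

Replacing $\tilde Y(\zeta)$ by $\tilde Y(r\zeta)$, with $r$ close to 1, makes it bounded and changes its $L^1$ norm arbitrarily little. Let $g$ be outer with $|g|=(\|\tilde Y\|^*+\eta')^{-1}$, and set $Y=g\tilde Y/g(0)$. By Jensen's inequality,

$$\|Y\|^*\le\frac1{|g(0)|}\le\int\|\tilde Y\|^*+\eta'.$$

A small $\eta'$ gives the stated bound. The bounds at the origin follow from the maximum principle, the equivalence of the norms and the boundedness of $v$. ∎

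### B. The obstacle problem

When $v$ is finite, extend it to a bounded nonnegative Lipschitz function on $\mathbb R^2$. We understand Eq. (3) in the viscosity sense, on $t>0$ and $(a,b)\in\mathbb R^2$:

- A *supersolution* is nonnegative and satisfies $\tau+v(\theta)\ge0$ for each of its subgradients $(\tau,\theta_0,\theta_1)$.
- A *subsolution* satisfies $\tau+v(\theta)\le0$ for each supergradient at a point where it is positive.

We use the standard existence and comparison theorem for this problem [18, 19]. There is a unique uniformly continuous solution $f$. Moreover, a uniformly continuous subsolution that starts below a uniformly continuous supersolution stays below it. When $v\equiv+\infty$ we put $f=0$ for $t>0$.

It is convenient to add a third coordinate:

$$F(t,y)=y_2+f(t,y_0-y_2,y_1-y_2),\qquad y\in\mathbb R^3.$$

Then $F\ge y_2$ and $F(0,y)=\max\{y_2,\min(y_0,y_1)\}$. For finite $v$, comparing $f$ with its translates gives

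$$F(t,y+\Delta)\le F(t,y)+\max_i\Delta_i,\qquad|F(t,y)-F(t',y)|\le|t-t'|\sup v.\tag{9}$$

In particular, $F$ is nondecreasing in $y$, and the spatial part of each of its sub- and supergradients lies in $\mathcal P$. The choice of extension of $v$ is therefore immaterial.

The next lemma converts Eq. (3) into rules for a process with discrete steps. Its proof is a form of the extremal aiming method of differential games [20].

**Lemma 2.** *Suppose that $v$ is finite. Fix $C\ge1+\max_{\mathcal P}v$ and $\gamma>0$. There are $\eta\in(0,1)$ and a finite set $\Theta\subset\mathcal P$ such that, for every sufficiently large integer $J$, there are rules $\theta^\pm(j,y)\in\Theta$ with the following properties. Put $h=1/J$ and $t_j=1-jh$, and consider a sequence $y^{j+1}=y^j+\Delta^j$.*

*(a) Suppose that every step before step $j$ satisfies*
$$\max_i\Delta_i\le Ch,\qquad\theta\cdot\Delta\le-h(v(\theta)-\eta),$$
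*with $\theta$ chosen by $\theta^+$ at the starting point of that step. Then $F(t_j,y^j)\le F(1,y^0)+\gamma$.*

*(b) Suppose that every step satisfies*
$$\min_i\Delta_i\ge-Ch,\qquad\theta\cdot\Delta\ge-h(v(\theta)+\eta),$$
*with $\theta$ chosen by $\theta^-$. If $y_2^j\le0$ for all $j$ and $F(1,y^0)>2\gamma$, then $F(0,y^J)\ge F(1,y^0)-\gamma$.*

*Proof.* Let $L$ be a Lipschitz constant of $F$, and let $D$ be the Euclidean distance between $(t,y)$ and $(t',y')$. Define

$$F^+(t,y)=\min_{t'\ge0,\,y'}\Big[F(t',y')+\frac{D^2}{2\varepsilon}\Big],\qquad F^-(t,y)=\max_{t'\ge0,\,y'}\Big[F(t',y')-\frac{D^2}{2\varepsilon}\Big].$$

Both functions are nondecreasing in $y$ and within $L^2\varepsilon$ of $F$. Their optimizers satisfy $D\le2L\varepsilon$.

(a) For $t>2L\varepsilon$, the vector $(\tau,\hat\theta)=(t-t',y-y')/\varepsilon$ is a subgradient of $F$ at a minimizer, and $t'>0$ there. Hence $\hat\theta\in\mathcal P$ and $-\tau\le v(\hat\theta)$. Keeping the same $(t',y')$ gives

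$$F^+(t-h,y+\Delta)\le F^+(t,y)+hv(\hat\theta)+\hat\theta\cdot\Delta+\frac{h^2+|\Delta|^2}{2\varepsilon}.\tag{10}$$

Round the entries of $\hat\theta$ down to multiples of $\eta$ and renormalize. The result $\theta$ is the rule's choice. It lies in a finite set depending only on $\eta$, and its nonzero entries are at least $\eta$. Also $\hat\theta=(1-\mu)\theta+\theta'$, where $\theta'\ge0$ has total mass $\mu\le3\eta$.

By monotonicity we may raise every entry of $\Delta$ to at least $-Rh$, where $R=2C/\eta$. The hypothesis on $\theta\cdot\Delta$ survives this change. Indeed, if an entry with $\theta_i>0$ is raised, then afterwards $\theta\cdot\Delta\le-\eta Rh+Ch=-Ch$. It follows that

$$\hat\theta\cdot\Delta\le(1-\mu)\,\theta\cdot\Delta+\mu Ch\le-hv(\hat\theta)+O(\eta h).$$

By Eq. (10), each step increases $F^+$ by at most $O(\eta h+R^2h^2/\varepsilon)$.

For $t\le2L\varepsilon$, choose $\theta\in\Theta$ arbitrarily. By Eq. (9), each such step increases $F$ by at most $(L+C)h$. The total increase of $F$ is therefore $O(\varepsilon+\eta+R^2h/\varepsilon)$. This is at most $\gamma$ if we choose $\varepsilon$ and $\eta$ small and then $J$ large.

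(b) Take also $2L\varepsilon\le\gamma$. As long as $F^-(t,y)>\gamma$ and $y_2\le0$, a maximizer satisfies $F(t',y')>\gamma\ge y_2'$. For $t>2L\varepsilon$ the subsolution inequality then applies to the supergradient $(\tau,\hat\theta)=(t'-t,y'-y)/\varepsilon$. It yields

$$F^-(t-h,y+\Delta)\ge F^-(t,y)+hv(\hat\theta)+\hat\theta\cdot\Delta-\frac{h^2+|\Delta|^2}{2\varepsilon}.$$

Round $\hat\theta$ as before, and lower every entry of $\Delta$ to at most $Rh$. If an entry with $\theta_i>0$ is lowered, then afterwards $\theta\cdot\Delta\ge\eta Rh-Ch\ge0$, so the hypothesis again survives. The estimates in (a) now hold with the inequalities reversed. By induction $F^-$ stays above $\gamma$ while $t>2L\varepsilon$, and the total decrease of $F$ is at most $\gamma$. ∎

## III. Error Exponents with a Head Start

We describe strategies by Gram matrices, as is done in quantum query complexity [21, 22]. Suppose that the two hypotheses give unnormalized vectors $\Psi_i\in H\otimes E_i'$, of which only $H$ is accessible. They determine the positive triple

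$$\Gamma=\big(\operatorname{Tr}_H|\Psi_0\rangle\langle\Psi_0|,\ \operatorname{Tr}_H|\Psi_0\rangle\langle\Psi_1|,\ \operatorname{Tr}_H|\Psi_1\rangle\langle\Psi_1|\big).$$

Every positive triple arises in this way. Any two realizations are related by a partial isometry on the accessible system.

Let $\mathcal E_l(\Gamma)$ be the infimum of $\|\Psi_0\|^2\alpha+\|\Psi_1\|^2\beta$ over strategies with $l$ further uses. It has three elementary properties.

1. It is positively homogeneous and subadditive in $\Gamma$, and it vanishes when the middle entry is zero. For subadditivity, realize $\Gamma+\Gamma'$ on $H\oplus H'$ and measure which summand is occupied.
2. Suppose that a positive triple on $A^{\otimes k}\otimes E_i'$ has partial trace $\Gamma$. The experimenter can prepare a realization of it and send $A^{\otimes k}$ through the channel. This is because the realization, with $A^{\otimes k}$ counted as accessible, also realizes $\Gamma$.
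3. A scalar triple $(p_0,c\sqrt{p_0p_1},p_1)$ describes two pure states with overlap $c$ and weights $p_0,p_1$. Its value is nondecreasing in $c\in[0,1]$. Projecting onto one of the two states gives $\mathcal E_0\le c^2\min(p_0,p_1)$.

For a scalar triple we use the coordinates

$$u=\big(\log(p_0c^2),\ \log(p_1c^2),\ \log c^2\big)$$

and write its value as $\mathcal E_l[u]$. Positivity of the triple is the condition $u_2\le0$. This condition is the origin of the obstacle in Eq. (3).

The next two lemmas describe how a block of channel uses moves the point $u$. Both resolve operators by the overlaps of their eigenspaces, an idea used for states in Refs. [2, 23].

**Lemma 3.** *Suppose that $v$ is finite. There is a constant $C$, depending only on the channels, with the following property. For $\theta\in\mathcal P$ and $\eta\in(0,1)$ there is $C_1$ such that, for every large $k$, some list of $O(k^3)$ vectors $\Delta$ satisfies*

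$$\max_i\Delta_i\le Ck,\qquad\theta\cdot\Delta\le-k(v(\theta)-\eta),\tag{11}$$

*and*

$$\mathcal E_{l+k}[u]\le\sum_\Delta\mathcal E_l[u+\Delta]\qquad\text{whenever }l\ge0\text{ and }u_2\le-C_1k.$$

*Proof.* Take $Y$ and $X$ from Lemma 1 with tolerance $\eta/2$. By the postselection bound [24], there is a state $\tau_k$ on $A^{\otimes k}$ such that $\rho^{\otimes k}\le g_k\tau_k$ for every state $\rho$, where $g_k=(k+1)^{d^2}$. In particular, $\tau_k\ge d^{-k}\mathbb 1/g_k$. Therefore

$$\big(p_0\tau_k,\ c\sqrt{p_0p_1}\,X^{\otimes k},\ p_1\tau_k\big)$$

is a positive triple if $C_1$ is large. Its partial trace is the given scalar triple, since $\operatorname{Tr}X=1$. By property 2, $k$ channel uses produce

$$\Gamma'=\big(p_0\omega_0,\ c\sqrt{p_0p_1}\,Z,\ p_1\omega_1\big),\qquad\omega_i=(\mathcal N_i^c)^{\otimes k}(\tau_k),\quad Z=Y(0)^{\otimes k}.$$

The spectra of $\omega_0$ and $\omega_1$ lie in $[e^{-O(k)},1]$. For powers of two $\lambda$ and $\mu$, let $P_\lambda$ and $Q_\mu$ be their spectral projectors for $[\lambda,2\lambda)$ and $[\mu,2\mu)$. There are at most $m=O(k)$ nonzero projectors of each kind. Take singular value decompositions

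$$P_\lambda ZQ_\mu=\sqrt{\lambda\mu}\sum_j\kappa_j|e_j\rangle\langle f_j|.$$

Then $\Gamma'$ is the sum, over $\lambda,\mu,j$, of the triples

$$\Big(\frac{p_0\lambda}{m}|e_j\rangle\langle e_j|,\ \ c\kappa_j\sqrt{p_0p_1\lambda\mu}\,|e_j\rangle\langle f_j|,\ \ \frac{p_1\mu}{m}|f_j\rangle\langle f_j|\Big)\tag{12}$$

and of a positive triple with zero middle entry. Each triple in Eq. (12) is equivalent to a scalar triple with overlap $cm\kappa_j$, provided that this number is at most 1.

For each $(\lambda,\mu)$, group the indices with $\kappa_j\in(\kappa/2,\kappa]$, where $\kappa$ is a power of two. Collect all $\kappa_j\le\kappa_*=2^{-C_2k}$ into one last group with $\kappa=\kappa_*$, where $C_2$ is an integer chosen below. For a group of size $N$ put

$$(r_0,r_1,r_2)=\big(\kappa\sqrt{N\lambda},\ \kappa\sqrt{N\mu},\ \kappa\big),\qquad\Delta=\big(\log(mr_0^2),\ \log(mr_1^2),\ \log(m^2r_2^2)\big).$$

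If $u_2+\Delta_2\le0$ for every group, then all triples in Eq. (12) are positive. Properties 1 and 3 then give $\mathcal E_l(\Gamma')\le\sum_\Delta\mathcal E_l[u+\Delta]$. It thus suffices to prove Eq. (11) and take $C_1\ge C$. The bound $\Delta_2\le Ck$ also shows that there are $O(k^3)$ groups.

For a last group, $N\le(\dim E_0)^k$, so Eq. (11) holds if $C_2$ is large.

For any other group, let $\Lambda(Z')=\sum_j\langle e_j|Z'|f_j\rangle$, summed over the group. Then $\Lambda(Z)\ge N\kappa\sqrt{\lambda\mu}/2$. The Cauchy–Schwarz inequality gives

$$\frac{|\Lambda(Z')|}{\Lambda(Z)}\le4\min\Big\{\frac{\|Z'\omega_1^{-1/2}\|_2}{r_0},\ \frac{\|\omega_0^{-1/2}Z'\|_2}{r_1},\ \frac{\|\omega_0^{-1/2}Z'\omega_1^{-1/2}\|}{r_2}\Big\}.$$

Take $Z'=Y(\zeta)^{\otimes k}$. By the description of the dual balls and the postselection bound, the numerator above $r_i$ is at most $g_k(\|Y(\zeta)\|^*_{(i)})^k$. At $\zeta=0$ the left side is 1, so $r_i\le4g_kM^k$. Applying Eq. (8) to $\Lambda(Y(\zeta)^{\otimes k})$ gives

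$$r_0^{\theta_0}r_1^{\theta_1}r_2^{\theta_2}\le4g_k\,e^{-k(v(\theta)-\eta/2)/2}.$$

These two bounds imply Eq. (11) for large $k$. ∎

The operator $X$ need not be positive, or even Hermitian. It can be used because a small overlap $c$ lets the experimenter send different inputs under the two hypotheses.

For the converse, fix $a,b\ge0$ and an $n$-use strategy. At any given time, let $\rho_0$ and $\rho_1$ be the two memory states multiplied by $e^{na}$ and $e^{nb}$. For an operator $x$ on the memory define

$$|x|_0=\|x\rho_0^{1/2}\|_2,\qquad|x|_1=\|\rho_1^{1/2}x\|_2,\qquad|x|_2=\|x\|.$$

We say that $u\in\mathbb R^3$ is *certified* at that time if some linear functional $\ell$ satisfies

$$\ell(\mathbb 1)=1,\qquad|\ell(x)|\le e^{-u_i/2}|x|_i\quad\text{for all }x\text{ and }i=0,1,2.$$

Taking $x=\mathbb 1$ shows that every certified point has $u_2\le0$.

**Lemma 4.** *Suppose that $v$ is finite. There is a constant $C$, depending only on the channels, with the following property. Fix $a,b\ge0$, $\theta\in\mathcal P$, $\eta\in(0,1)$ and $h,B>0$. For all large $n$ and every strategy, if $u$ is certified after $l$ uses, $\min_iu_i\ge-Bn$ and $hn/2\le k\le n-l$, then some $u+\Delta$ is certified after $l+k$ uses, with*

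$$\min_i\Delta_i\ge-Ck,\qquad\theta\cdot\Delta\ge-k(v(\theta)+\eta).\tag{13}$$

*Proof.* Let $\ell$ certify $u$, and take $w$ from Lemma 1 with tolerance $\eta/2$. Pull operators back from time $l+k$ to time $l$, using $x\mapsto U^\dagger xU$ for each isometry $U$ of the strategy and $T_{w(\zeta)}$ for each channel use. Call the composite map $\mathbb T_\zeta$. It is bounded and analytic in $\zeta$, and $\mathbb T_0(\mathbb 1)=\mathbb 1$.

Put $\ell'=\ell\circ\mathbb T_0$. Then $\ell'(\mathbb 1)=1$, and Eqs. (6) and (8) give

$$|\ell'(x)|\le M^k\min_ie^{-u_i/2}|x|_i,\qquad|\ell'(x)|\le e^{k(v(\theta)+\eta/2)/2}\prod_i\big(e^{-u_i/2}|x|_i\big)^{\theta_i}.\tag{14}$$

We now decompose the identity at time $l+k$. Let $P_\lambda$ and $Q_\mu$ be the spectral projectors of $\rho_0$ and $\rho_1$ for $[\lambda,2\lambda)$ and $[\mu,2\mu)$, where $\lambda,\mu\ge2^{-B'n}$ are powers of two. Let $P_*$ and $Q_*$ project onto the remaining eigenvalues. Then

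$$\mathbb 1=P_*+Q_*(\mathbb 1-P_*)+\sum_{\lambda,\mu}Q_\mu P_\lambda.$$

Take singular value decompositions $Q_\mu P_\lambda=\sum_j\kappa_j|f_j\rangle\langle e_j|$, and note that $\langle f_j|e_j\rangle=\kappa_j$. Group the singular values into intervals $(\kappa/2,\kappa]$ as before, with one last group for those at most $2^{-B'n}$. This writes $\mathbb 1$ as a sum of $S=O(n^3)$ terms.

The rank of $\rho_i$ is at most $(\dim E_i)^n$. Hence $|P_*|_0$ and $|Q_*(\mathbb 1-P_*)|_1$ are exponentially small, as is $|x|_2$ for each last group, at a rate that grows with $B'$. By the first bound in Eq. (14), these terms contribute at most $1/2$ to $\ell'(\mathbb 1)$ if the integer $B'$ is large.

Some other group $x=\sum_j\kappa_j|f_j\rangle\langle e_j|$ therefore has $|\ell'(x)|\ge1/(2S)$. If its size is $N$, then

$$|x|_0\le\kappa\sqrt{2N\lambda},\qquad|x|_1\le\kappa\sqrt{2N\mu},\qquad|x|_2\le\kappa.$$

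Define $\ell''(x')=\sum_j\langle f_j|x'|e_j\rangle/\sum_j\kappa_j$, with sums over this group. Then $\ell''(\mathbb 1)=1$. Since $\sum_j|e_j\rangle\langle e_j|\le\rho_0/\lambda$ and $\sum_j|f_j\rangle\langle f_j|\le\rho_1/\mu$, the Cauchy–Schwarz inequality gives

$$|\ell''(x')|\le2\min\Big\{\frac{|x'|_0}{\kappa\sqrt{N\lambda}},\ \frac{|x'|_1}{\kappa\sqrt{N\mu}},\ \frac{|x'|_2}{\kappa}\Big\}\le3\min_i\frac{|x'|_i}{|x|_i}.$$

Thus the point with coordinates $u_i+\Delta_i=2\log(|x|_i/3)$ is certified. Substituting $|\ell'(x)|\ge1/(2S)$ into Eq. (14) yields

$$\Delta_i\ge-2k\log M-2\log(6S),\qquad\theta\cdot\Delta\ge-k(v(\theta)+\eta/2)-2\log(6S).$$

Since $k\ge hn/2$, Eq. (13) follows for large $n$. ∎

We can now prove the first main result.

**Theorem 1.** *For any two finite-dimensional channels and all $a,b\ge0$,*

$$\lim_{n\to\infty}\delta_n(a,b)=f(1,a,b).$$

*Proof.* Suppose first that $v\equiv+\infty$. Then $\mathbb 1$ is not in the range of $w\mapsto V_1^\dagger wV_0$, so some $X$ has $\operatorname{Tr}X=1$ and $\mathcal Y(X)=0$. The triple $(\mathbb 1/d,\,cX,\,\mathbb 1/d)$ is positive for $c\le1/(d\|X\|)$. One channel use then makes the middle entry zero, and hence $\delta_n\to0$.

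Now let $v$ be finite. For $\delta\ge0$ put $y^0=(a-\delta,\,b-\delta,\,-\delta)$, so that $F(1,y^0)=f(1,a,b)-\delta$. We apply Lemma 2 with $C$ larger than the constants of Lemmas 3 and 4. We apply those two lemmas with tolerance $\eta/2$ and $\theta\in\Theta$. Divide the $n$ uses into $J$ blocks of lengths $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. For large $n$, the increments in Eqs. (11) and (13), divided by $n$, satisfy the hypotheses of Lemma 2(a) and 2(b), respectively.

*Achievability.* Let $F(1,y^0)=-3\gamma<0$. Choose $J$ so large that $C_1/J\le\gamma$ for every $\theta\in\Theta$. The initial scalar triple, with weights $e^{na}$ and $e^{nb}$, has $u=ny^0$. Apply Lemma 3 recursively, choosing $\theta=\theta^+(j,u/n)$ at each node of depth $j$.

By Lemma 2(a), every node satisfies $y_2\le F(t_j,y)\le-2\gamma$, where $y=u/n$. The condition $u_2\le-C_1k$ therefore holds at every step. Every leaf has $\min(y_0,y_1)\le F(0,y)\le-2\gamma$, and so has value at most $e^{-2n\gamma}$. There are $O(n^{3J})$ leaves. For large $n$ we obtain a strategy with $e^{na}\alpha_n+e^{nb}\beta_n\le1$.

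*Converse.* Let $F(1,y^0)=3\gamma>0$. Suppose that a strategy with head-start rate $\delta$ has $\alpha_n\le e^{-na}$ and $\beta_n\le e^{-nb}$. The functional $\ell(x)=\langle\chi_1|x|\chi_0\rangle/\langle\chi_1|\chi_0\rangle$ certifies $ny^0$ at time zero.

Apply Lemma 4 to the successive blocks, choosing $\theta=\theta^-(j,u/n)$. Its lower bound on $u$ is satisfied, because each coordinate decreases by at most $Cn$ in total. By Lemma 2(b), some point $ny$ with $F(0,y)\ge2\gamma$ is certified at the final time. Since $y_2\le0$, we have $\min(y_0,y_1)\ge2\gamma$.

Let $T$ be the final measurement effect for guessing $\mathcal N_0$. Then $|\mathbb 1-T|_0^2\le e^{na}\alpha_n\le1$ and $|T|_1^2\le e^{nb}\beta_n\le1$. The certifying functional gives

$$1=\ell(\mathbb 1-T)+\ell(T)\le e^{-ny_0/2}+e^{-ny_1/2}\le2e^{-n\gamma},$$

which is impossible for large $n$. ∎

Thus $\mathcal R^+$ consists of the exponents that can be attained with a head start of arbitrarily small rate. To connect it with the usual Chernoff optimization, define

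$$\xi_{s,z}=z\,v\Big(\frac{1-s}{z},\frac sz\Big),\qquad0\le s\le1,\quad z\ge1.$$

**Theorem 2.** *Let $a,b\ge0$. If there is an $s$ such that $(1-s)a+sb\le\xi_{s,z}$ for every $z$, then $(a,b)\in\mathcal R^+$. Conversely, if $(a,b)\in\mathcal R^+$, then for every $z$ this inequality holds for some $s$. In particular,*

$$\sup_{0\le s\le1}\ \inf_{z\ge1}\ \xi_{s,z}\ \le\ \xi^+\ \le\ \inf_{z\ge1}\ \max_{0\le s\le1}\ \xi_{s,z}.\tag{15}$$

*Proof.* We may assume that $v$ is finite. Fix $s$, let $r=\inf_z\xi_{s,z}$, and consider

$$\overline f=\max\{0,\ (1-s)a+sb-tr\}.$$

Its subgradients have the form $\lambda(-r,1-s,s)$ with $0\le\lambda\le1$. We have $v(\lambda(1-s),\lambda s)\ge\lambda r$, so $\overline f$ is a supersolution. It starts above $f$, which proves the first assertion.

Next fix $z$ and consider

$$\underline f=z^{-1}\min_s\big[(1-s)a+sb-t\,\xi_{s,z}\big].$$

Each supergradient is a convex combination, with weights $\lambda_j$, of the gradients belonging to minimizers $s_j$. Let $\bar s=\sum_j\lambda_js_j$. The bracket at $\bar s$ is at least the minimum, so $\xi_{\bar s,z}\le\sum_j\lambda_j\xi_{s_j,z}$ for $t>0$. This is the subsolution inequality. Since $\underline f$ starts below $f$, the second assertion follows. ∎

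Equation (15) is an estimate of Hopf type [25]. It determines $\xi^+$ whenever $\xi_{s,z}$ has a saddle value.

For orientation, suppose that $A$ is one-dimensional, so that the channels prepare states $\rho_0,\rho_1$. Interpolation of weighted Schatten norms, as in Ref. [26], then gives

$$\xi_{s,z}=-\log\operatorname{Tr}\big[(\rho_1^{s/2z}\rho_0^{(1-s)/z}\rho_1^{s/2z})^z\big].$$

These are the $\alpha$-$z$ quantities of Ref. [27]. They are nondecreasing in $z$ by the Araki–Lieb–Thirring inequality, so Eq. (15) reduces to Eq. (1). We do not use this identification below.

## IV. Error Exponents without a Head Start

Disjoint channels can produce their own head start. This observation underlies the perfect discrimination protocol of Ref. [12]. At the level of exponents, it is enough that the common part of the two outputs has small weight.

**Theorem 3.** *Let $\mathcal N_0,\mathcal N_1$ be finite-dimensional channels, used without a head start.*

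*(i) Every achievable pair lies in $\mathcal R^+$, and the upper limit in Eq. (2) is at most $\xi^+$.*

*(ii) Let $\rho_0,\rho_1$ be the outputs for some pure input on $R\otimes A$. Let $\Pi$ project onto the intersection of their supports, and put $\pi_i=\operatorname{Tr}[\rho_i\Pi]$. Every $(a,b)\in\mathcal R^+$ with $\pi_0\le e^{-a}$ and $\pi_1\le e^{-b}$ is achievable.*

*(iii) For disjoint channels, the achievable region is $\mathcal R^+$, the limit in Eq. (2) exists, and $\xi=\xi^+$.*

*(iv) If the channels are obtained from a disjoint pair by erasing the output with probability $p\in(0,1)$, then the limit in Eq. (2) exists and $\xi=\xi^+$. Here $\xi^+$ is computed for the channels with erasure.*

*Proof.* Part (i) follows from Theorem 1 and the continuity of $f(1,\cdot,\cdot)$.

For (ii), fix a small $\nu>0$ and put $L=\lceil\nu n\rceil$. Repeatedly send the given input and measure $\{\Pi,\mathbb 1-\Pi\}$, keeping the systems that give the second outcome. Stop when $L$ systems have been kept or $\lfloor(1-\nu)n\rfloor$ uses have been made. Under $\mathcal N_0$, a union bound shows that this stage lasts exactly $m$ uses with probability at most $\binom nLe^{-a(m-L)}$.

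Under hypothesis $i$, a kept system is supported in $\mathcal S_i=\operatorname{supp}\rho_i\ominus\operatorname{ran}\Pi$. These two subspaces intersect trivially. The overlaps of their unit vectors are therefore bounded by some $\kappa\in(0,1)$.

Suppose that $L$ systems have been kept. By Jordan's lemma, the projectors onto $\mathcal S_0^{\otimes L}$ and $\mathcal S_1^{\otimes L}$ decompose into common blocks of dimension at most two, and each has rank at most one in each block. Measuring the block either reveals the hypothesis or leaves one of two known pure states with overlap at most $\kappa^L$.

For the remaining $n-m\ge\nu n$ uses, this is a head start of rate at least $-2\nu\log\kappa>0=f(1,a,b)$. For large $n$, Theorem 1 gives conditional errors at most $e^{-a(n-m)}$ and $e^{-b(n-m)}$. If fewer than $L$ systems were kept, guess arbitrarily. Summing over $m$ gives

$$\alpha_n\le n\binom nL e^{-a(n-L-\nu n-1)},$$

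and the same bound holds for $\beta_n$ with $b$ in place of $a$. Letting $\nu\to0$ sufficiently slowly proves (ii).

Part (iii) is the case $\pi_0=\pi_1=0$.

For (iv), the input that witnesses disjointness gives $\pi_0=\pi_1=p$. With probability $p^n$ all outputs are erased, and then only the head start distinguishes the hypotheses. The Helstrom bound gives $\alpha_n+\beta_n\ge p^ne^{-n\delta}/2$. Theorem 1 now implies $\xi^+\le-\log p$, so (ii) applies to $(\xi^+,\xi^+)$. ∎

Every pair of channels is arbitrarily close to a disjoint pair once the output is enlarged by one qubit. Let

$$|\phi_0\rangle=|0\rangle,\qquad|\phi_1\rangle=e^{-\epsilon/2}|0\rangle+\sqrt{1-e^{-\epsilon}}\,|1\rangle,\qquad\mathcal N_i^\epsilon(\rho)=\mathcal N_i(\rho)\otimes|\phi_i\rangle\langle\phi_i|.$$

At $\epsilon=0$ this is the original problem. For $\epsilon>0$ the perturbation of the Choi matrix of $\mathcal N_1$ is support-extending in the sense of Ref. [3], and the channels are disjoint.

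**Theorem 4.** *For any two finite-dimensional channels, the Chernoff exponent $\xi(\epsilon)$ of $\mathcal N_0^\epsilon$ and $\mathcal N_1^\epsilon$ exists for every $\epsilon>0$, and*

$$\lim_{\epsilon\downarrow0}\xi(\epsilon)=\xi^+(\mathcal N_0,\mathcal N_1).$$

*Proof.* By Theorem 3, $\xi(\epsilon)$ exists and equals the value of $\xi^+$ for the perturbed pair. This is at least the unperturbed $\xi^+$, by Theorem 1, because the added qubits can be ignored.

Conversely, all $n$ added qubits can be prepared from a head start of rate $\epsilon$. Let $r>\xi^+$, so that $f(1,r,r)>0$ for the unperturbed pair. Theorem 1 gives $\xi(\epsilon)\le r$ whenever $\epsilon<f(1,r,r)$. ∎

This limit can exceed the unperturbed exponent. Let $K=\operatorname{diag}(\sqrt{k_0},\sqrt{k_1})$ with $0<k_0<k_1<1$, and consider

$$\mathcal N_i(\rho)=K\rho K^\dagger+\operatorname{Tr}[(\mathbb 1-K^\dagger K)\rho]\,|e_i\rangle\langle e_i|,$$

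where $e_0,e_1$ are orthogonal to each other and to the range of $K$. Every operator $V_1^\dagger wV_0$ is a multiple of $K^\dagger K$, so $\xi^+=\infty$.

Without a head start, the branch in which $K$ acts on every use is the same under both hypotheses, and it has probability at least $k_0^n$. The unperturbed exponent is therefore at most $-\log k_0$. In particular, the bound in Theorem 3(i) can be strict.

We finish with the discrimination of two phases in the presence of loss.

**Theorem 5.** *Let $0<p<1$ and*

$$\mathcal N_i(\rho)=(1-p)\,U_i\rho U_i^\dagger+p\operatorname{Tr}[\rho]\,|e\rangle\langle e|,$$

*where $U_0,U_1$ are unitaries and $e$ is an orthogonal erasure flag. Suppose that the shortest arc containing the spectrum of $U_1^\dagger U_0$ has length $2\varphi\in(0,\pi)$. Then the adaptive Chernoff exponent is*

$$\xi=-\log\ \sup_{z\ge1}\ \min_{\tau\in\mathbb R}\ q_z(\tau),\qquad q_z(\tau)=(1-p)\,|\cos\varphi-\tau\sin\varphi|^{2z}+p\,(1+\tau^2)^z.\tag{16}$$

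*For fixed $p$ and all sufficiently small $\varphi$,*

$$\xi=\log\Big(1+\frac{1-p}{p}\sin^2\varphi\Big).\tag{17}$$

*For fixed $\varphi$ and all sufficiently small $p$, the exponent is strictly smaller than the right side of Eq. (17).*

*Proof.* Choose a global phase so that $U=U_1^\dagger U_0$ has eigenphases in $[-\varphi,\varphi]$, and let $U|\pm\rangle=e^{\pm i\varphi}|\pm\rangle$. The input $(|+\rangle+|-\rangle)/\sqrt2$ shows that the two unitary channels are disjoint. By Theorems 2 and 3(iv), Eq. (16) follows if we show that $\xi_{s,z}=-\log\min_\tau q_z(\tau)$ for every $s$.

Here $E_0=E_1=\mathbb C\oplus A$, and

$$\mathcal N_i^c(\rho)=(1-p)\oplus p\rho,\qquad\mathcal Y(X)=(1-p)\operatorname{Tr}[UX]\oplus pX.$$

Write $N_r(x_1,x_2)=\big((1-p)|x_1|^r+p|x_2|^r\big)^{1/r}$. Fix $\theta$ with $\theta_0+\theta_1=1/z$, and let $r=2z/(2z-1)$.

*Upper bound on $v$.* For $w=x\oplus D$, the norms $\|w\|_{(0)}$ and $\|w\|_{(1)}$ equal $N_2(x,\|D\|)$, and $\|w\|_{(2)}=N_1(x,\|D\|)$. The constraint in Eq. (7) holds when $D=(\mathbb 1-(1-p)xU)/p$. For $x\ge0$ this gives $\|D\|=|D_+(x)|$, where $D_+(x)=(1-(1-p)xe^{i\varphi})/p$.

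Put $m=N_r(x,D_+(x))$. Let $g$ be analytic with real part $r/2$ on $I_0\cup I_1$, real part $r$ on $I_2$, and $g(0)=1$. The function

$$w(\zeta)=m\Big[(x/m)^{g(\zeta)}\oplus(\|D\|/m)^{g(\zeta)}\,D/\|D\|\Big]$$

is bounded, satisfies the constraint, and has boundary norm $m$ on each arc. Powers of zero are read as zero. Negative values of $x$ do not lower $m$, so

$$e^{v(\theta)/2}\le\min_{x\in\mathbb R}N_r(x,D_+(x)).\tag{18}$$

*Lower bound on $v$.* Take $X=\frac{1+i\tau}2|+\rangle\langle+|+\frac{1-i\tau}2|-\rangle\langle-|$. Then $\mathcal Y(X)=(1-p)c_1\oplus pc_2S/2$. Here $c_1=\cos\varphi-\tau\sin\varphi$, $c_2=\sqrt{1+\tau^2}$, and $S$ is unitary on the span of $|\pm\rangle$.

Choose $\rho$ and $\sigma$ maximally mixed on this span. An operator of the above form then has dual norms at most $N_2(c_1,c_2)$ for $i=0,1$, and at most $\max(|c_1|,|c_2|)$ for $i=2$.

Put $m'=N_{2z}(c_1,c_2)$. Let $\tilde g$ be analytic with real part $z$ on $I_0\cup I_1$, real part $0$ on $I_2$, and $\tilde g(0)=1$. Replacing $c_j$ by $m'\operatorname{sgn}(c_j)(|c_j|/m')^{\tilde g(\zeta)}$ gives a bounded analytic $Y$ with $Y(0)=\mathcal Y(X)$ and boundary dual norms at most $m'$. Every $w$ in Eq. (7) has $\operatorname{Tr}[w(0)Y(0)]=1$, so the maximum principle yields

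$$e^{-v(\theta)/2}\le\min_\tau N_{2z}(\cos\varphi-\tau\sin\varphi,\ 1+i\tau).\tag{19}$$

*The bounds agree.* On $\mathbb R\oplus\mathbb C$, the norms $N_r$ and $N_{2z}$ are dual for the pairing $(1-p)x_1x_1'+p\operatorname{Re}(x_2x_2')$. The vectors $(x,D_+(x))$ are exactly the functionals that equal 1 on the line $\{(\cos\varphi-\tau\sin\varphi,\,1+i\tau)\}$. By the Hahn–Banach theorem, the right sides of Eqs. (18) and (19) are reciprocal. Hence $e^{-zv(\theta)}=\min_\tau q_z(\tau)$, which proves Eq. (16).

*The two regimes.* The minimum of $q_1$ is $q_*=p/(p+(1-p)\sin^2\varphi)$. It is attained at $\tau_1=\frac{1-p}p\varphi+O(\varphi^3)$. For fixed $p$ and $z$,

$$q_z(\tau_1)=1-z\,\frac{1-p}{p}\,\varphi^2+O(\varphi^4),\qquad q_z(0)=1-z(1-p)\varphi^2+O(\varphi^4).$$

At $z_0=2/p$, both expressions are below $q_*$ for small $\varphi$. Convexity in $z$ gives $q_z(\tau_1)\le q_*$ on $[1,z_0]$. Monotonicity in $z$ gives $q_z(0)\le q_*$ for $z\ge z_0$. The supremum in Eq. (16) is therefore $q_*$, which is Eq. (17).

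For fixed $\varphi$ and $z$, the minimizers of $q_z$ tend to $\cot\varphi$ as $p\to0$, and $\min_\tau q_z/p\to(\sin\varphi)^{-2z}$. The value at $z=2$ then exceeds the value at $z=1$, which proves the last assertion. ∎

For qubit unitaries, applying Eq. (1) to the Choi states gives $-\log(p+(1-p)\cos^2\varphi)\approx(1-p)\varphi^2$. Equation (17) is larger by a factor $1/p$ at leading order. This factor is familiar from lossy phase estimation [16]. Here it is part of an exact expression, valid on an interval of nonzero $\varphi$.

## V. Discussion

The proofs show that, with a head start, an adaptive protocol can be described on the exponential scale by two weights and one overlap. The ratio of the weights acts as a likelihood ratio and is conjugate to $s$. A small overlap is a resource, since it allows different inputs under the two hypotheses. The protocol can spend this resource only until the overlap reaches one, and $z$ is the multiplier for that constraint. Theorem 5 shows that the constraint is active in a basic sensing problem.

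We have not determined the exponents of all channel pairs without a head start. For channels with full-rank Choi matrices, every input has $\pi_0=\pi_1=1$, and Theorem 3 gives only the outer bound $\mathcal R^+$. The decomposition in Lemma 3 needs overlaps well below one, and two states with the same support do not provide them. We do not know whether $\xi=\xi^+$ for such channels, even when they differ by a small support-preserving perturbation.

Two further questions concern the formula itself. We have not shown that the two sides of Eq. (15) can differ, and a general condition for their equality would remove the need to solve Eq. (3). It would also be useful to know how quickly polynomial trial functions converge in Eq. (7), since this governs the cost of evaluating the exponents numerically.
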